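# Compact linear formulations of concave envelopes through monotone recursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The concave envelope of a supermodular function of $n$ binary variables can have $n!$ facets. We show that it often has an exact linear formulation only $O(n)$ times larger than the recursion that evaluates the function. The recursion may use nonnegative linear combinations, branching on a variable, and maxima, provided that the two alternatives of each branching or maximum differ by a nondecreasing function. Shared subexpressions and convergent cycles are allowed. In particular, we obtain an explicit polynomial-size description of the convex hull of the graph, over a box, of a ReLU network of any depth with nonnegative weights. We also consider $g(a_0+a^Tx)$, where $g$ is algebraic, and is analytic with $g''>0$ on a compact interval containing the range of the argument. If $g$ is rational, $O(n^2)$ linear inequalities always suffice. Otherwise, $2^{\Omega(n)}$ are needed for some real data.

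## 1 Introduction and Motivation

Global optimization solvers relax a nonlinear function by following its expression one operation at a time [11]. The resulting relaxation is small, but it is usually weaker than the concave envelope. Tawarmalani, Richard and Xiong [15] identified a large class of functions whose envelope is known. If a function is supermodular on the vertices of a box and concave-extendable from them, then its envelope is the Lovász extension [9]. This class contains monomials over nonnegative boxes [4], convex functions of a linear form with nonnegative coefficients, and many functions built with the composition rules of Topkis [16]. Supermodularity has since been used to relax composite functions [8] and disjunctive functions [18].

These envelopes have up to $n!$ facets, so they are typically imposed through cutting planes. It is natural to ask whether the strength of the envelope can be combined with the size of a factorable relaxation. Supermodularity alone is not enough, since some matroids require exponential-size linear formulations [12]. The answer must depend on how the function is computed.

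As an example, consider $\prod_{j=1}^n(b_j+c_jx_j)$ over $[0,1]^n$, with $b,c\ge0$. Set $u^0=(1,x)$, with coordinates numbered from $0$, and impose

$$
\begin{aligned}
u^j_0&=b_ju^{j-1}_0+c_ju^{j-1}_j &&(1\le j\le n),\\
u^j_i&\le b_ju^{j-1}_i+c_j\min\{u^{j-1}_i,u^{j-1}_j\} &&(1\le j<i\le n).
\end{aligned}
$$

The largest feasible $u^n_0$ is the concave envelope at $x$. To see this, let $v$ be the random binary vector with mean $x$ for which the events $\{v_i=1\}$ are nested. The envelope is the expected value of the product at $v$. Nestedness shows that the moments $\mathbb E\big[v_i\prod_{l\le j}(b_l+c_lv_l)\big]$, with $v_0=1$, satisfy the system with equality. The right-hand sides are monotone, so no solution is larger. Thus, attaching a vector of $n+1$ numbers to each intermediate product recovers the envelope. In this paper, we show that the same device works for a broad class of recursions.

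Two special cases are known in a dual form. Alaei et al. [1] give a quadratic-size formulation of the polymatroid of a single-item auction. It corresponds to a product of affine functions of disjoint sets of variables, and so includes the example above. Bertsimas, Paschalidis and Tsitsiklis [5] give one for the performance polytope of a multiclass queue, which includes the case $1/(1-a^Tx)$. For neural networks, Anderson et al. [2] describe the convex hull of a single neuron. Our construction draws on disjunctive programming [3], on multiplication by bound factors [13], and on flow formulations of dynamic programs [10]. Applied recursively, disjunctive programming makes a separate copy of a subexpression for each of its uses, which can take space exponential in the depth. Our main observation is that, under a monotonicity condition, all these copies can be merged without loss. To our knowledge, the resulting general theorem is new.

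In Section 2, we review chain interpolation and nonnegative factorizations. In Section 3, we prove the main result, Theorem 3.3. It gives an explicit formulation with $4ns+2n+1$ inequalities for a convergent recursion with $s$ branchings and maxima, each of whose alternatives differ by a nondecreasing function. The formulation needs no bounds on intermediate quantities. We apply it to sums and products of nonnegative nondecreasing convex univariate functions, to ReLU networks with nonnegative weights, and to expected convex costs of Bernoulli sums.

In Section 4, we show that products of nonnegative nondecreasing supermodular functions inherit compact formulations from their factors. We prove a similar result for composition with a fixed nondecreasing rational function that has positive second derivative. We then prove the dichotomy for algebraic functions of a linear form, and an exponential lower bound for the logarithm. Section 5 lists the questions that remain.

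## 2 Preliminaries

For $f:\{0,1\}^n\to\mathbb R$, let $\operatorname{conc}(f)$ be the least concave function on $[0,1]^n$ that overestimates $f$ at the vertices. Let

$$H(f)=\{(x,t)\mid x\in[0,1]^n,\ t\le \operatorname{conc}(f)(x)\}.$$

A *formulation* is a system of linear equations and inequalities, with real coefficients, whose solution set projects onto $H(f)$. We denote by $\operatorname{xc}(f)$ the least number of inequalities in a formulation.

If $f$ is defined on $[0,1]^n$ and is convex in each variable separately, then its vertex values determine its concave envelope; see Section 2 of [15]. We use the same notation for such functions. Affine changes of single variables extend our results to boxes. They also allow *switching*, that is, replacing $x_i$ with $1-x_i$.

Let $\pi$ be an ordering of $\{1,\dots,n\}$, and write $j\prec i$ if $j$ precedes $i$. The *chain* of $\pi$ consists of the $n+1$ vertices obtained from $0$ by raising the coordinates to $1$ in this order. Let $d_i^\pi f$ be the change in $f$ when coordinate $i$ is raised, and define

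$$L_\pi f(x)=f(0)+\sum_{i=1}^n (d^\pi_i f)\,x_i .$$

This is the affine function that agrees with $f$ on the chain. The operator $L_\pi$ is linear, fixes affine functions, and depends only on values on the chain. Moreover,

$$L_\pi(x_ix_j)=x_i\qquad\text{if } j\prec i\text{ or } j=i. \tag{1}$$

Every $x\in[0,1]^n$ is a convex combination of some chain. Therefore, for every $f$,

$$\min_\pi L_\pi f(x)\le\operatorname{conc}(f)(x). \tag{2}$$

**Lemma 2.1** ([9]; Lemma 3.2 and Theorem 3.3 in [15])**.** *The function $f$ is supermodular if and only if*

$$s_f(\pi,v):=L_\pi f(v)-f(v)\ge0$$

*for all $\pi$ and all $v\in\{0,1\}^n$. In this case, equality holds in (2).* □

The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. It is subadditive, and it is submultiplicative under entrywise products. For supermodular $f$, let $\rho(f)$ be the nonnegative rank of $s_f$. We use the following form of Yannakakis' theorem [19].

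**Lemma 2.2.** *If $f$ is supermodular, then $\rho(f)\le\operatorname{xc}(f)+1$ and $\operatorname{xc}(f)\le\rho(f)+2n+1$.*

*Proof.* On any formulation, Farkas' lemma expresses $L_\pi f(x)-t$ as a nonnegative combination of the slacks and the constant $1$. Evaluating at a lift of each point $(v,f(v))$ gives the first inequality.

Conversely, let $s_f=AB$ with $A,B\ge0$. Consider the system

$$0\le x\le1,\qquad y\ge0,\qquad \tau\ge0,\qquad L_\pi f(x)-t=(Ay)_\pi+\tau\quad\forall\pi.$$

Its projection lies in $H(f)$ by (2). It contains $(v,f(v)-\tau)$ for all $\tau\ge 0$, as is seen by taking $y$ to be column $v$ of $B$. By convexity, it equals $H(f)$. □

Finally, let $K=\{u\in\mathbb R^{n+1}\mid 0\le u_i\le u_0,\ i=1,\dots,n\}$ be the cone generated by the vectors $(1,v)$, $v\in\{0,1\}^n$. For an affine function $\ell(x)=\ell_0+\sum_i\ell_ix_i$, we write $\ell\langle u\rangle=\ell_0u_0+\sum_i\ell_iu_i$. If $\ell\ge0$ on $[0,1]^n$, then $\ell\langle u\rangle\ge0$ on $K$.

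## 3 Functions that are computed by monotone recursions

In this section, we define the recursions, state their formulation, and prove that it is exact. We then derive several classes of envelopes as consequences.

**Definition 3.1.** *A* monotone recursion *consists of functions $f_1,\dots,f_m:\{0,1\}^n\to\mathbb R$. Each index $w$, called a node, has one designated equation of one of the following kinds:*

- *(L) $f_w=\ell_w+\sum_pc_{wp}f_p$, where $\ell_w$ is affine and $c_{wp}\ge0$;*
- *(B) $f_w=x_if_{w^+}+(1-x_i)f_{w^-}$, for some variable $x_i$ and nodes $w^+,w^-$;*
- *(M) $f_w=\max\{f_{w^+},f_{w^-}\}$, for some nodes $w^+,w^-$.*

*Nodes of kinds (B) and (M) are called* choices. *At every choice, $f_{w^+}-f_{w^-}$ is required to be nondecreasing.*

*At a vertex $v$, a choice selects $w^+$ if $v_i=1$ in case (B), or if $f_{w^+}(v)\ge f_{w^-}(v)$ in case (M). Otherwise, it selects $w^-$. With these selections, the equations read $f(v)=\ell(v)+C(v)f(v)$, where $C(v)\ge0$ and $\ell_w=0$ at choices. The recursion is* convergent *if, for every $v$, the system*

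$$y=e_1+C(v)^Ty \tag{4}$$

*has a solution $y\ge0$.* □

Every acyclic recursion is convergent. So is every recursion for which all $C(v)$ have spectral radius less than one. Operation (B) is the disjunction studied in Corollary 3.15 of [15], and operation (M) appears in [9].

We associate a vector $u^w\in\mathbb R^{n+1}$ with every node, and two further vectors $\alpha^w,\beta^w$ with every choice. Let $\mathcal L$ be the set of nodes of kind (L), and let $\delta_{p1}$ be the Kronecker symbol. Consider the system

$$
\begin{aligned}
&u^w=\alpha^w+\beta^w,\qquad \alpha^w,\beta^w\in K &&\text{for each choice }w, &&(5a)\\
&\alpha^w_i=\alpha^w_0,\qquad \beta^w_i=0 &&\text{if $w$ branches on $x_i$}, &&(5b)\\
&u^p=\delta_{p1}(1,x)+\sum_{w\in\mathcal L}c_{wp}u^w+\sum_{w:\,w^+=p}\alpha^w+\sum_{w:\,w^-=p}\beta^w &&\text{for each node }p, &&(5c)\\
&t\le\sum_{w\in\mathcal L}\ell_w\langle u^w\rangle,\qquad 0\le x\le1. &&&&(5d)
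\end{aligned}
$$

The vector $(1,x)$ enters at node $1$ and flows through the recursion. It is scaled at linear nodes and split at choices. Equation (5c) adds up everything that reaches a node, whatever its origin. Such merging normally weakens a relaxation. The next lemma is the reason that it does not do so here.

**Lemma 3.2.** *Let $w$ be a choice, and assume that (5a) and (5b) hold. Then, for every $\pi$,*

$$L_\pi f_w\langle u^w\rangle\ge L_\pi f_{w^+}\langle\alpha^w\rangle+L_\pi f_{w^-}\langle\beta^w\rangle .$$

*Proof.* We omit the superscript $w$ on the vectors. Let $D=f_{w^+}-f_{w^-}$. It suffices to prove that

$$L_\pi(f_w-f_{w^+})\langle\alpha\rangle\ge0\qquad\text{and}\qquad L_\pi(f_w-f_{w^-})\langle\beta\rangle\ge0. \tag{6}$$

In case (M), the two differences are $\max\{-D,0\}$ and $\max\{D,0\}$. Each is nonnegative and monotone. If $h$ is monotone, then the coefficients of $L_\pi h$ all have the same sign. The minimum of $L_\pi h$ over the cube is then $h(0)$ or $h(1,\dots,1)$. Hence, both interpolants are nonnegative on the cube, and (6) follows from $\alpha,\beta\in K$.

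In case (B), let $d_j=d_j^\pi D\ge0$. We have $f_w-f_{w^-}=x_iD$ and $f_w-f_{w^+}=x_iD-D$. Since $D$ and $L_\pi D$ agree on the chain, (1) gives

$$L_\pi(x_iD)=\Big(D(0)+\sum_{j\preceq i}d_j\Big)x_i+\sum_{j\succ i}d_jx_j .$$

Using $\beta_i=0$ and $\alpha_i=\alpha_0$, we obtain

$$L_\pi(x_iD)\langle\beta\rangle=\sum_{j\succ i}d_j\beta_j\ge0,\qquad L_\pi(x_iD-D)\langle\alpha\rangle=\sum_{j\prec i}d_j(\alpha_0-\alpha_j)\ge0. \qquad\square$$

**Theorem 3.3.** *Consider a convergent monotone recursion with $s$ choices. Then $f_1$ is supermodular, and the projection of (5) onto $(x,t)$ is $H(f_1)$. In particular,*

$$\operatorname{xc}(f_1)\le4ns+2n+1.$$

*Proof.* We first show that the projection contains $H(f_1)$. Fix a vertex $v$, and let $y\ge0$ solve (4). Set $x=v$ and $u^w=y_w(1,v)$. At a choice, let $(\alpha^w,\beta^w)=(u^w,0)$ if $w^+$ is selected, and $(0,u^w)$ otherwise. Then (5a) and (5b) hold, and (5c) follows from (4). Further,

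$$\sum_{w\in\mathcal L}\ell_w\langle u^w\rangle=y^T\ell(v)=y^T\big(I-C(v)\big)f(v)=f_1(v).$$

The projection therefore contains $(v,t)$ for all $t\le f_1(v)$. Being convex, it contains $H(f_1)$.

For the reverse inclusion, consider any solution of (5). Fix $\pi$, and write $\lambda_w=L_\pi f_w$. For $w\in\mathcal L$, linearity gives $\sum_pc_{wp}\lambda_p=\lambda_w-\ell_w$. Apply $\lambda_p$ to (5c) and sum over $p$. The terms $\lambda_w\langle u^w\rangle$ with $w\in\mathcal L$ cancel, which leaves

$$\lambda_1(x)-\sum_{w\in\mathcal L}\ell_w\langle u^w\rangle=\sum_{w\notin\mathcal L}\Big(\lambda_w\langle u^w\rangle-\lambda_{w^+}\langle\alpha^w\rangle-\lambda_{w^-}\langle\beta^w\rangle\Big).$$

The right-hand side is nonnegative by Lemma 3.2. Hence, $t\le L_\pi f_1(x)$ for every $\pi$, and (2) shows that $(x,t)\in H(f_1)$.

Applying this inequality to $(v,f_1(v))$ gives $s_{f_1}\ge0$, so $f_1$ is supermodular by Lemma 2.1. Finally, each choice contributes $4n$ inequalities, and (5d) contributes $2n+1$. □

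System (5) has $(n+1)(m+2s)$ auxiliary variables, and its coefficients are read directly from the recursion. For the classes below, the monotonicity condition holds automatically.

**Definition 3.4.** *A* leaf *is a function $\varphi(x_i)$, where $\varphi:[0,1]\to\mathbb R$ is nonnegative, nondecreasing and convex. A* positive expression *is built from leaves and nonnegative constants by sums, products, and the operation $E\mapsto1/(1-E)$. The last operation is allowed when $E(1,\dots,1)<1$. Leaves are counted once per occurrence.* □

**Corollary 3.5.** *Let the entries of a square matrix $A(x)$ and a vector $b(x)$ be positive expressions with $k$ leaves in total. Assume that $A(1,\dots,1)$ has spectral radius less than one. If $F$ is an entry of $(I-A(x))^{-1}b(x)$, then the concave envelope of $F$ over $[0,1]^n$ has an explicit formulation with at most $4nk+2n+1$ inequalities. In particular, this holds for every positive expression with $k$ leaves.*

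*Proof.* Consider the functions that are nonnegative, nondecreasing, and convex in each variable separately. They are closed under sums, products and convergent series. They therefore include every positive expression and every entry of $\sum_jA^jb$. It thus suffices to work on the vertices.

We use the usual translation of formulas into networks [17]. Let $E$ be a positive expression, and let $q$ be a node whose function is nonnegative and nondecreasing. We construct a block of nodes $[E,q]$, with one choice per leaf, whose entry node has the function $Ef_q$. In the sense of (4), an inflow $y\geq 0$ at the entry will extend to a nonnegative flow in the block that delivers $yE(v)$ to $q$.

- For a constant $c$, use the node $cf_q$.
- For a leaf, use $\varphi(0)f_q+(\varphi(1)-\varphi(0))\big(x_if_q+(1-x_i)\cdot0\big)$. This choice is admissible because $f_q$ is nondecreasing.
- For $E_1+E_2$, add the entry nodes of $[E_1,q]$ and $[E_2,q]$.
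- For $E_1E_2$, use $[E_1,r]$, where $r$ is the entry of $[E_2,q]$.
- For $1/(1-E_1)$, create a node $r$ with the function $f_q/(1-E_1)$ and the equation $f_r=f_q+f_{r'}$, where $r'$ is the entry of $[E_1,r]$. Given inflow $y$, assign the flow $y/(1-E_1(v))$ to $r$.

Both properties follow by induction on $E$.

Now create a node for each entry of $z=(I-A)^{-1}b$. Express $z=b+Az$ using the blocks for $b_p\cdot1$ and $A_{pq}z_q$. Number the nodes so that $f_1=z_1=F$. The flows on the nodes $z_p$ can be taken to be $(I-A(v)^T)^{-1}e_1\ge0$. The recursion is therefore convergent, and Theorem 3.3 applies. □

**Example 3.6.** *After switching, Corollary 3.5 gives $O(n^2)$ inequalities for $\exp(a^Tx)$. It gives the same bound for $\prod_ix_i^{p_i}$ over a positive box when no $p_i$ lies in $(0,1)$. For a product of $m$ affine functions with nonnegative coefficients, which may share variables, it gives $O(mn^2)$ inequalities. Envelopes of supermodular functions add, and switching all variables preserves supermodularity. Hence, every function in Example 3.22 of [15] is covered as well.* □

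The leaves need not be convex if they are piecewise linear.

**Corollary 3.7.** *In Corollary 3.5, let the leaves instead be continuous, nonnegative, nondecreasing and piecewise linear. Assume that the breakpoints for $x_i$ lie in a grid $0=p_{i0}<\dots<p_{iN_i}=1$, and let $N=\sum_iN_i$. Then the concave envelope of $F$ over $[0,1]^n$ has a formulation with $O(N^2k+N)$ inequalities.*

*Proof.* On each grid cell, $F$ is convex in each variable. Its envelope is therefore determined by the grid points. Write

$$x_i=\sum_l(p_{il}-p_{i,l-1})\,\xi_{il},\qquad 1\ge\xi_{i1}\ge\dots\ge\xi_{iN_i}\ge0.$$

The grid points correspond to the vertices of this order polytope. At these vertices, each leaf is an affine function of $\xi$ with nonnegative coefficients. Apply Corollary 3.5 in the variables $\xi$, with at most $Nk$ leaves, and add the order inequalities. By Corollary 3.4 of [15], this gives the envelope over the order polytope. Its image under $\xi\mapsto x$ is the required hypograph. □

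We next turn to a setting in which the sharing of subexpressions is essential.

**Corollary 3.8.** *Let $A\in\mathbb R_+^{s\times n}$, $W\in\mathbb R_+^{s\times s}$ and $b\in\mathbb R^s$, where $W$ has spectral radius less than one. Define $z(x)$ by*

$$z=\max\{0,\ b+Ax+Wz\}.$$

*Let $F(x)=\ell(x)+c^Tz(x)$, where $\ell$ is affine and $c\ge0$. Then the convex hull of the graph of $F$ over $[0,1]^n$ is the projection of an explicit system with $4ns+2n+2s+2$ linear inequalities.*

*Proof.* The map defining $z$ is a contraction in a suitable weighted maximum norm. Iterating it from $0$ shows that each $z_w$ is convex and nondecreasing.

Use nodes of kind (L) for $F$, for the zero function, and for the entries of $b+Ax+Wz$. Use nodes of kind (M) for the $z_w$. The entries of $b+Ax+Wz$ are nondecreasing, so the recursion is monotone. Let $D(v)$ be the diagonal $0/1$ matrix that marks the neurons active at $v$. Then (4) reduces to $y=c+W^TD(v)y$, which has a nonnegative solution. Theorem 3.3 therefore describes $t\le\operatorname{conc}(F)(x)$.

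Since $F$ is convex, the hull of its graph is $\{(x,t)\mid F(x)\le t\le\operatorname{conc}(F)(x)\}$. The lower bound is described by $t\ge\ell(x)+c^T\zeta$, $\zeta\ge0$ and $\zeta\ge b+Ax+W\zeta$, because $z(x)$ is the least such $\zeta$. □

For a feedforward network, $W$ is nilpotent. Corollary 3.8 therefore applies at any depth and allows skip connections. Up to sign, these networks include the deep submodular functions of [6] whose activations are truncations.

By switching, it suffices that each column of $A$ has constant sign. This condition cannot be dropped unless P = NP. Indeed, $\sum_{ij\in E}|x_i-x_j|$ is an affine function plus one hidden layer, and maximizing it is the maximum cut problem.

Our last application uses branchings in which neither alternative is zero.

**Corollary 3.9.** *For $j=1,\dots,m$, let $p_j(x)=p_{j0}+\sum_ip_{ji}x_i$ have nonnegative coefficients that sum to at most one. Let $\nu$ be the number of nonzero $p_{ji}$ with $i\ge1$, and let $\varphi$ be convex. For $v\in\{0,1\}^n$, define $F(v)=\mathbb E\,\varphi(Z_1+\dots+Z_m)$, where the $Z_j$ are independent Bernoulli variables with means $p_j(v)$. Then $\operatorname{xc}(F)\le4nm\nu+2n+1$.*

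*Proof.* For integers $0\le c\le m-j$, let $G_{j,c}=\mathbb E\,\varphi(c+Z_1+\dots+Z_j)$. Then $G_{0,c}$ is constant, $F=G_{m,0}$, and

$$G_{j,c}=p_{j0}G_{j-1,c+1}+\big(1-p_j(1,\dots,1)\big)G_{j-1,c}+\sum_ip_{ji}\big(x_iG_{j-1,c+1}+(1-x_i)G_{j-1,c}\big).$$

The difference $G_{j-1,c+1}-G_{j-1,c}$ is the expectation of a nondecreasing function of $Z_1+\dots+Z_{j-1}$. It is therefore nondecreasing in $v$. The recursion is acyclic and has at most $m\nu$ choices. □

Let the variables index the types of $m$ independent bidders, and let $\varphi(c)=-\min\{c,k\}$. Then $-F$ is the rank function of the polymatroid of interim allocations in a $k$-unit auction [1]. The transpose of $s_F$ is a slack matrix of its base polytope. By Lemma 2.2 and [19], this polymatroid has a formulation with $O(mn^2)$ inequalities for every $k$.

## 4 Concave envelopes of products and compositions

In Section 3, the function was given by a recursion. We now start from any functions whose envelopes have small formulations, and combine them. The upper bounds in this section are existence results obtained from Lemma 2.2. They rest on a product rule for chain interpolation.

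**Lemma 4.1.** *For all $f,h:\{0,1\}^n\to\mathbb R$, all $\pi$, and all $v\in\{0,1\}^n$,*

$$L_\pi(fh)(v)=L_\pi f(v)\,L_\pi h(v)+\sum_{j\prec i}\big(d_i^\pi f\,d_j^\pi h+d_j^\pi f\,d_i^\pi h\big)\,v_i(1-v_j). \tag{7}$$

*Proof.* The functions $fh$ and $L_\pi f\cdot L_\pi h$ agree on the chain, so they have the same interpolant. Expand the latter product and apply (1). For $j\prec i$, interpolation changes the value of $x_ix_j$ at $v$ from $v_iv_j$ to $v_i$. The values of all other terms are unchanged. □

**Theorem 4.2.** *Let $h_1,\dots,h_m$ be nonnegative, nondecreasing and supermodular on $\{0,1\}^n$. Then*

$$\operatorname{xc}(h_1\cdots h_m)\le(n+1)\sum_{j=1}^m\big(\operatorname{xc}(h_j)+n+1\big)+2n+1.$$

*Proof.* Let $f$ and $h$ be two such functions. By (7),

$$s_{fh}(\pi,v)=s_f(\pi,v)\,L_\pi h(v)+f(v)\,s_h(\pi,v)+T(\pi,v),$$

where $T$ is the sum in (7). The matrix $L_\pi h(v)=h(0)+\sum_i(d_i^\pi h)v_i$ has nonnegative rank at most $n+1$. The matrix $T$ is a sum of nonnegative rank-one matrices, one for each ordered pair $i\ne j$. Hence, $fh$ is supermodular and

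$$\rho(fh)\le(n+1)\rho(f)+\rho(h)+n(n-1).$$

Apply this repeatedly with $f=h_j$ and $h=h_{j+1}\cdots h_m$, and use Lemma 2.2. □

For compositions, we use the divided differences $g[\sigma,p]$ and $g[\sigma,p,q]$, extended by continuity to repeated arguments.

**Lemma 4.3.** *Let $g$ be a rational function with no pole on a compact interval $I$, and assume that $g''>0$ on $I$. There are an integer $R$ and nonnegative functions $\mu_r,\gamma_r$ such that*

$$g[\sigma,p,q]=\sum_{r=1}^R\mu_r(\sigma)\,\gamma_r(p,q)\qquad\text{for all }\sigma,p,q\in I.$$

*Proof.* We may assume that $I=[0,1]$ and that $g=P/Q$ with $Q>0$ on $I$. Let $\lambda$ be the affine interpolant of $g$ at $p$ and $q$, or the tangent if $p=q$. Then

$$G_{p,q}(\sigma):=Q(\sigma)\,g[\sigma,p,q]=\frac{P(\sigma)-Q(\sigma)\lambda(\sigma)}{(\sigma-p)(\sigma-q)}$$

is a polynomial in $\sigma$ whose degree is bounded independently of $p$ and $q$. Since $g[\sigma,p,q]=g''(\xi)/2$ for some $\xi\in I$, these polynomials lie between two positive constants on $I$. In particular, their coefficients are uniformly bounded.

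In the Bernstein basis $\binom Nr\sigma^r(1-\sigma)^{N-r}$, the coefficients of $\sigma^k$ are $\binom rk/\binom Nk$. For fixed $k$, they differ from $(r/N)^k$ by $o(1)$ as $N\to\infty$, uniformly in $r$. The Bernstein coefficients of $G_{p,q}$ are thus $G_{p,q}(r/N)+o(1)$, uniformly in $r$, $p$ and $q$. For one sufficiently large $N$, they are all positive. Dividing the expansion by $Q(\sigma)$ proves the result. □

**Theorem 4.4.** *Let $g$, $I$ and $R$ be as in Lemma 4.3.*

1. *If $h:\{0,1\}^n\to I$ is nondecreasing and supermodular, and $g$ is nondecreasing on $I$, then*
$$\operatorname{xc}(g\circ h)\le(nR+1)(\operatorname{xc}(h)+1)+Rn(n-1)+2n+1.$$
2. *If $h:[0,1]^n\to I$ is affine, then $\operatorname{xc}(g\circ h)\le Rn(n-1)+2n+1$. Here $g$ need not be monotone.*

*Proof.* In the second case, we switch variables so that $h$ is nondecreasing.

Fix $v$. Let $\sigma=h(v)$, and define $\phi(x)=g[\sigma,h(x)]$. Then $g\circ h-g(\sigma)=(h-\sigma)\phi$ and $L_\pi(h-\sigma)(v)=s_h(\pi,v)$. By (7),

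$$s_{g\circ h}(\pi,v)=s_h(\pi,v)\,L_\pi\phi(v)+\sum_{j\prec i}\big(d_i^\pi h\,d_j^\pi\phi+d_j^\pi h\,d_i^\pi\phi\big)v_i(1-v_j). \tag{8}$$

Let $p_i$ and $q_i$ be the values of $h$ on the chain just before and just after coordinate $i$ is raised. They depend only on $\pi$. By Lemma 4.3,

$$d_i^\pi\phi=(d_i^\pi h)\,g[\sigma,p_i,q_i]=\sum_{r=1}^R\mu_r(h(v))\cdot(d_i^\pi h)\,\gamma_r(p_i,q_i).$$

Each term is a nonnegative function of $v$ times a nonnegative function of $\pi$. The sum in (8) therefore has nonnegative rank at most $Rn(n-1)$.

If $h$ is affine, then $s_h=0$. Otherwise, $g$ is nondecreasing, so $g[h(v),h(0)]\ge0$. The matrix

$$L_\pi\phi(v)=g[h(v),h(0)]+\sum_i(d_i^\pi\phi)\,v_i$$

then has nonnegative rank at most $nR+1$. In both cases, Lemmas 2.1 and 2.2 complete the proof. □

We now show that rationality matters. Let $g$ be real-analytic on an open interval $J$. We say that $g$ is *branched* if there is a finite set $\Sigma\subset\mathbb C\setminus J$ such that $g$ continues analytically along every path in $\mathbb C\setminus\Sigma$, and some closed path changes it. Examples on the positive axis are $-\log z$, $z\log z$, and $\pm z^p$ with $p\notin\mathbb Z$.

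The proof below combines parameter counting for formulations, as in [7], with the dimension argument of Shoup and Smolensky [14].

**Theorem 4.5.** *Let $g$ be convex and branched on $J$. For every $n$, there are real $a_0,\dots,a_n$ such that $a_0+a^Tx\in J$ on $[0,1]^n$, and $f(x)=g(a_0+a^Tx)$ satisfies*

$$\operatorname{xc}(f)\ge\frac{2^{n/2}}{\sqrt{2n+1}}-n-1.$$

*Proof.* Let $M=2^n$. Choose a small $\eta>0$ such that the sets $\Sigma_j=\Sigma-j\eta$, $0\le j<M$, are pairwise disjoint, and the functions $g_j(z)=g(z+j\eta)$ are all defined on a common open interval $J'$.

We first show that no nonzero multilinear polynomial $\Phi$ satisfies $\Phi(g_0,\dots,g_{M-1})\equiv0$. Fix a base point in $J'$. The fundamental group of $\mathbb C\setminus\Sigma_j$ is generated by loops that travel to a single point of $\Sigma_j$, circle it closely, and return along the same path. These loops can be chosen to avoid the other sets $\Sigma_l$. They are then contractible in $\mathbb C\setminus\Sigma_l$ for every $l\ne j$.

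One of these loops changes the germ $g_j$ to a different germ $\tilde g_j$. It leaves every branch of each other $g_l$ unchanged. Continuing the identity along such loops shows that $\Phi$ vanishes on $\prod_j\{g_j,\tilde g_j\}$. Germs form an integral domain, and $\Phi$ has degree at most one in each variable. Hence, $\Phi=0$.

There are countably many multilinear polynomials with rational coefficients. For each nonzero one, $\Phi(g_0(z),\dots,g_{M-1}(z))$ has countably many zeros in $J'$. Choose $a_0\in J'$ outside all these zeros, and let $a_i=2^{i-1}\eta$. The vertex values of $f$ are the numbers $g_j(a_0)$. Consequently, the $2^M$ products

$$\prod_{v\in U}f(v),\qquad U\subseteq\{0,1\}^n, \tag{9}$$

are linearly independent over $\mathbb Q$.

Now consider a formulation with $s$ inequalities. We may assume that $s<M$. Since $H(f)$ contains no line, $(x,t)$ is an affine function of the vector of slacks. We can therefore write

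$$H(f)=\{(By+b,\ c^Ty+c_0)\mid y\in\mathbb R^s_+,\ Ey=e\},$$

where $E$ has at most $s$ rows. Let $\theta$ be the list of all these coefficients. It has at most $D=(s+1)(s+n+1)$ entries.

For each vertex $v$, the value $f(v)$ is the maximum of $t$ subject to $x=v$, and it is attained at a basic solution. By Cramer's rule, $f(v)=P_v(\theta)/Q_v(\theta)$, where $P_v$ and $Q_v$ are integer polynomials of degree at most $s+1$, and $Q_v(\theta)\ne0$.

After multiplication by $\prod_vQ_v(\theta)$, the numbers (9) lie in the rational span of the monomials in $\theta$ of degree at most $M(s+1)\le M^2$. It follows that $2^M\le(M^2+1)^D$. Thus,

$$2^n\le(2n+1)D\le(2n+1)(s+n+1)^2. \qquad\square$$

**Corollary 4.6.** *Let $g$ be algebraic and real-analytic near a nondegenerate compact interval $I$, with $g''>0$ on $I$. Consider the functions $g(a_0+a^Tx)$ whose argument stays in $I$ on $[0,1]^n$. If $g$ is rational, all their concave envelopes have formulations with $O(n^2)$ inequalities, where the constant depends only on $g$ and $I$. Otherwise, some of them require $2^{\Omega(n)}$ inequalities.*

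*Proof.* The first statement is part 2 of Theorem 4.4. An algebraic function continues analytically outside a finite set, and it is rational if this continuation is single-valued. Hence, a non-rational $g$ is branched on a subinterval of $I$, and Theorem 4.5 applies. □

**Example 4.7.** *Let $p\notin\{0,1\}$ be real, and let $g(z)=\pm z^p$ on $[1,2]$, with the sign that makes $g$ convex. By Corollary 3.14 of [15], the envelopes of $g(a_0+a^Tx)$ arise from the same triangulation for every $p$. Nevertheless, they have polynomial-size linear formulations for all admissible data if and only if $p$ is an integer. The function $-\log(a_0+a^Tx)$, used in Example 3.23 of [15], requires exponential size for some data. In contrast, $\exp(a_0+a^Tx)$ needs only $O(n^2)$ inequalities by Example 3.6.* □

## 5 Conclusion

We showed that a convergent monotone recursion can be turned into an exact formulation of its concave envelope by replacing each intermediate quantity with a vector of $n+1$ variables. The key property is that the interpolants along any one chain satisfy an inequality at every choice. These inequalities are linear, so they survive the merging of flows at shared nodes. A product rule for the same interpolants gave closure results for products and rational compositions. It also gave the positive half of a dichotomy for algebraic functions of a linear form with positive second derivative.

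Several questions remain. Theorem 3.3 does not allow the product of two arbitrary shared nodes, and Theorem 4.2 loses a factor of $n+1$ each time such products are nested. We do not know whether every arithmetic circuit with nonnegative constants yields a formulation of polynomial size. Our lower bound concerns exact linear formulations with suitably chosen real data, and it does not exclude small approximate or conic formulations. Finally, we have not tested system (5) computationally. It would be useful to compare it with the separation of Lovász inequalities inside branch-and-bound.
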